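# The Smoothed Complexity of Learning Patterns from Likely Texts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern generates random words when its variables are substituted independently. We study the cost of identifying a pattern of length $n$ from such words, with no bound on the number of variables or on their repetitions. After a small random perturbation of the substitution distribution, known to the learner, all erasing and non-erasing patterns can be identified exactly in time $\exp(2^{O(\sqrt{\log n})})=2^{n^{o(1)}}$. The patterns may use reversal or reverse complementation. This bound is optimal up to the constant in the top exponent: for an explicit distribution and all its small perturbations, even regular patterns require $\exp(2^{\Omega(\sqrt{\log n})})$ examples. In particular, no learner manages with quasipolynomially many examples, even if it knows the distribution and has unlimited time.

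## 1 Introduction

The pattern languages of Angluin [1] are a standard test case for learning from positive data. If variables may be erased, they are not learnable in the limit over alphabets of size 2, 3 or 4 [16]. Similar negative results hold for patterns with relations between variables [12]. These results concern learners that must succeed on every text.

Geilke and Zilles [8] therefore proposed learning from *likely texts*, whose words arise from random substitutions. They showed that a large class of erasing relational patterns, with boundedly many repetitions per variable, is learnable in the limit with high confidence. Their aim was a model in which learning is feasible. This raises two questions:

(a) How much of a likely text does a learner have to read?

(b) Can it avoid searching through exponentially many candidates, for which even membership is NP-complete [1]?

Earlier answers restrict the patterns or are exponential. Kearns and Pitt [10] give a polynomial-time PAC learner for a constant number of variables. Case et al. [5] treat erasing regular patterns whose constant blocks have a fixed length. Rossmanith and Zeugmann [17] learn all non-erasing patterns, using little knowledge of the distribution, at a cost exponential in the number of variables.

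We answer both questions for unrestricted patterns in the setting of smoothed analysis [18, 9]. The pattern and the substitution distribution are chosen adversarially, and the probabilities of the distribution are then slightly perturbed at random. The pattern is not perturbed. Our results are the following.

(1) All patterns of length at most $n$ can be identified in time $\exp(2^{O(\sqrt{\log n})})$ (Theorem 5). The learner uses the perturbation, but needs only two crude bounds on the original distribution. It performs no membership tests.

(2) The same number of examples suffices under much smaller perturbations, if the distribution is known (Theorem 6).

(3) In the worst case, $\exp(2^{\Omega(\sqrt{\log n})})$ examples are necessary, with or without a small perturbation (Theorem 7). This lower bound is unconditional.

(4) Without perturbation and without knowledge of the distribution, $\exp(n^{\Omega(1)})$ examples are necessary (Proposition 3).

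The closest techniques come from trace reconstruction, where a string is recovered from random subsequences. Burudgunte, Valiant and Wang [4] proved a quasipolynomial sample bound for that problem. A quasipolynomial-time algorithm [14] and an $n^{\Omega(\log\log n)}$ lower bound [13] followed. We take from [4] the idea of passing from one scale to the next by products of statistics and a linearity test. Lemma 12 is a version of their argument. Their theorem does not apply to patterns, because a repeated variable correlates the contents and positions of distant parts of a word. Sections 6 and 7 deal with this difficulty. The recursion in our lower bound is modelled on Dudík and Schulman's construction of words with equal subsequence counts [6].

## 2 Learning pattern languages from likely texts

Let $\Sigma\supseteq\{0,1\}$ be an alphabet of size $q$, let $\epsilon$ be the empty word, and let $X=\{x_1,x_2,\dots\}$ be the set of variables. Fix an involution of $\Sigma$, possibly the identity. The *mirror* $\bar w$ of a word $w$ is obtained by reversing $w$ and applying the involution to each letter.

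A *pattern* is a non-empty string over $\Sigma\cup X\cup\bar X$. A substitution $\theta$ fixes letters, maps variables to words, and satisfies $\theta(\bar x)=\overline{\theta(x)}$. For example, $x_1x_2\bar x_1$ describes an RNA hairpin when the involution is base pairing. Patterns without bars are the classical ones. A classical pattern is *regular* if no variable occurs twice.

We normalize patterns so that the variables first appear unbarred and in the order $x_1,x_2,\dots$. The set $Pat_n$ of normalized patterns of length at most $n$ has size $2^{O(n\log n)}$.

**Definition 1** *Let $D$ be a distribution on $\Sigma^*$. We write $p[D]$ for the distribution of $\theta(p)$ when the words $\theta(x)$, $x\in X$, are drawn independently from $D$. A* likely text *for $p$ is a sequence of independent* examples *drawn from $p[D]$. For $a\ge1$, we call $D$* $a$-good *if its expected word length is at most $a$ and $D(\epsilon)\le1-1/a$.*

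As in [10, 17], one word is drawn for each variable and used at all its occurrences. This replaces the rejection sampling used for general relations in [8]. If $D$ has support $\Sigma^*$ or $\Sigma^+$, then the support of $p[D]$ is the erasing or non-erasing language of $p$, respectively.

Implicit constants depend only on $q$ and $a$, and $n$ is sufficiently large. We write $\log$ for the binary logarithm and $\|\cdot\|$ for the $\ell^1$ norm. Telling apart two distributions at distance $\eta$, with success probability $2/3$, takes $\Omega(1/\eta)$ examples.

We first show that goodness alone does not permit learning from $2^{n^{o(1)}}$ examples. Both of our lower bounds use a classical pigeonhole argument.

**Lemma 2** *For large $d$ and $m=d^3$, there are distinct $c,c'\in\{0,1\}^m$ such that $\sum_{r=0}^{m-1}(c_r-c'_r)y^r=(y-1)^dR(y)$, where $R$ is a polynomial whose coefficient vector has norm at most $m^{d+1}$.*

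*Proof.* The vector $(\sum_rc_r\binom ri)_{i<d}$ takes at most $(m^d+1)^d<2^m$ values. Choose $c\ne c'$ with the same vector. The resulting polynomial has norm at most $m$ and a zero of order at least $d$ at $1$. Each division by $y-1$ takes partial sums of coefficients, and so multiplies the norm by at most $m$. □

**Proposition 3** *A learner that identifies the language of every $p\in Pat_n$ with probability $2/3$, under every unknown $3$-good distribution with support $\Sigma^+$, needs $\exp(\Omega(n^{1/7}))$ examples.*

*Proof.* Let $k=n-1$, $d=\lfloor k^{1/7}\rfloor$ and $m=d^3$. Divide the polynomial $\sum_r(c_r-c'_r)y^r$ by its lowest non-zero term, obtaining $S$ with $S(0)=1$. Then
$$\int_1^z\frac{1-S(y)}y\,dy=\sum_{0<i<m}b_i(z^i-1)=P_+(z)-P_-(z),$$
where $|b_i|\le1/i$ and $P_\pm$ are formed with the positive and negative parts of the $b_i$.

Let $D,D'$ have uniformly random letters, and lengths with the generating functions
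$$z\exp\Big(z-1+\frac{P_+(z)}k\Big),\qquad z\exp\Big(\frac{k(z-1)+P_-(z)}{k+1}\Big).$$
These are shifted compound Poisson laws, and both distributions are $3$-good.

Consider the length generating functions of $(x_1\cdots x_k)[D]$ and $(x_1\cdots x_{k+1})[D']$ on the unit circle. If $|z-1|\le1/(2m)$, their ratio is $\exp(-\int_1^zS(y)\,dy/y)=1+O(2^{-d})$. Elsewhere both have modulus at most $e^{-k/(8m^2)}\le e^{-d/8}$. Hence the probabilities of each length differ by $O(e^{-d/8})$. Lengths above $e^{d/16}$ have probability $O(ke^{-d/16})$. So the two distributions are at distance $e^{-\Omega(d)}$, although their supports differ. □

## 3 Smoothed texts

We now add an independent random amount to the probability of each non-empty word.

**Definition 4** *Let $D_0$ be a distribution on $\Sigma^*$, and let $\rho_1,\rho_2,\dots>0$ satisfy $\sum_\ell\ell\rho_\ell\le1$. Choose $\xi_w\in[0,1]$ uniformly and independently for $w\in\Sigma^+$. The* $\rho$-smoothing *of $D_0$ is given by*
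$$D(w)=\frac{D_0(w)+\rho_{|w|}\,q^{-|w|}\,\xi_w}{Z}\quad(w\ne\epsilon),\qquad D(\epsilon)=\frac{D_0(\epsilon)}Z,$$
*where $Z\in[1,2]$ is the normalizing constant. A learner* knows the perturbation *if it can query the numbers $\rho_\ell$, $\xi_w$ and $Z$ to any precision.*

The vector $\xi$ is drawn once, before the text is generated. Note that $\|D-D_0\|\le2\sum_\ell\rho_\ell$, and that a non-erasing distribution stays non-erasing. If $D_0$ is $a$-good, then $D$ is $(a+1)$-good. In proofs we enlarge $a$ so that both are $a$-good.

**Theorem 5** *There is a learner, knowing $n$, $a$ and the perturbation, with the following property. Let $D_0$ be $a$-good and $\rho_\ell\ge(n\ell)^{-a}$ for all $\ell$. With probability at least $1-2^{-n}$ over $\xi$, for every $p\in Pat_n$ and every given $\delta\le1/2$, the learner returns $p$ from a likely text with probability at least $1-\delta$, in time*
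$$\exp\big(2^{O(\sqrt{\log n})}\big)\cdot\log(1/\delta).$$

**Theorem 6** *If the learner knows $D$ and only examples are counted, the conclusion of Theorem 5 holds whenever $\rho_\ell\ge n^{-a}2^{-a\ell}$ for all $\ell$.*

For instance, let $D_0(w)=(2q)^{-|w|}$ on $\Sigma^+$. Theorem 6 applies if each probability is multiplied by an independent uniform factor in $[1,1+1/n]$ before normalization.

**Theorem 7** *There is a distribution $D_*$ with support $\Sigma^*$ and finite expected length for which the following holds. For every large $n$, there are regular patterns $p,p'\in Pat_n$ with different languages such that*
$$\|p[D]-p'[D]\|\le\exp\big(-2^{\Omega(\sqrt{\log n})}\big)\qquad\text{whenever }\|D-D_*\|\le n^{-2}.$$
*The same is true with support $\Sigma^+$ and non-erasing languages.*

Theorems 5 and 7 together determine the smoothed complexity.

**Corollary 8** *Let $a$ be a sufficiently large constant and $\rho_\ell=(n\ell)^{-3}$. For learners that know the perturbation, in the worst case over $a$-good $D_0$ and $p\in Pat_n$, the optimal number of examples and the optimal time are both $\exp(2^{\Theta(\sqrt{\log n})})$.*

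The learner does not need a length bound in advance.

**Corollary 9** *Let $D_0$ be $a$-good and $\rho_\ell\ge\gamma\ell^{-a}$ for a fixed $\gamma>0$. For almost every $\xi$, there is a learner knowing the perturbation that, for every normalized pattern $p$ and given $\delta\le1/2$, halts with output $p$ within $\exp(2^{O(\sqrt{\log|p|})})\log(1/\delta)$ steps, with probability at least $1-\delta$. The bound holds up to a factor depending on $\xi$, $\rho$ and $D_0$.*

*Proof.* By the Borel–Cantelli lemma, the conclusion of Theorem 5 holds for all $n$ beyond some $n_0$, which we build into the learner.

The number of symbols of $p$ with non-empty image is at most $|p|$ and has mean at least $|p|/a$. So an example has length at least $|p|/(2a)$ with probability at least $1/(2a)$. By Markov's inequality, its length exceeds $8a^2|p|$ with probability at most $1/(8a)$.

Let $\ell$ be the largest length reached by at least a fraction $1/(4a)$ of $O(\log(1/\delta))$ examples. By Chernoff bounds, $|p|\le2a\ell=O(|p|)$ with probability at least $1-\delta/2$. Apply Theorem 5 with $n=\max(n_0,\lceil2a\ell\rceil)$. □

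Section 4 proves Theorem 7. The upper bounds take three steps. Section 5 recovers $p$ from certain statistics of $p$. Section 6 obtains these statistics from examples in which a few variables are left unsubstituted. Section 7 uses the perturbation to simulate such examples.

## 4 The lower bound

Summable signed measures on $\Sigma^*$ form an algebra under concatenation, with $\|AB\|\le\|A\|\|B\|$. We identify a word with its point mass, so that $\epsilon$ is the unit $1$. Let $U$ be the uniform distribution on $\Sigma$. Put
$$D_*=\sum_{\ell\ge0}\Lambda(\ell)U^\ell,\qquad\Lambda(\ell)\propto\frac1{(\ell+2)^2\log^2(\ell+2)}.$$
In the non-erasing case, multiply this by $U$. In both cases the expected length is finite.

*Proof of Theorem 7.* We first show that, for $t\ge2$ and $\sigma\in\Sigma$,
$$\|D_*^t(1-U)\|=O\Big(\frac{\log^2t}t\Big),\qquad\|D_*^t(\sigma-U)D_*^t\|=O\Big(\frac{\log t}{\sqrt t}\Big).\tag{1}$$

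Since $\Lambda$ is decreasing, it is a mixture of uniform distributions on $\{0,\dots,H-1\}$. Here $\Pr[H>x]=\Omega(1/(x\log^2(x+2)))$ for $x\ge1$, because $H$ exceeds the length drawn. The maximum $H_t$ of $t$ independent copies of $H$ therefore satisfies
$$\mathbb E\frac1{H_t}\le\frac1t+\int_{1/t}^1e^{-\Omega(ty/\log^2t)}dy=O\Big(\frac{\log^2t}t\Big).$$
Let $U_h=h^{-1}\sum_{i<h}U^i$. Then $D_*^t$ is a mixture of measures $U^rU_{H_t}$. As $\|U_h(1-U)\|=2/h$, the first estimate follows.

For the second, fix $i+i'$. The measures $U^i(\sigma-U)U^{i'}$ have orthogonal densities with respect to $U^{i+i'+1}$, each of $L^2$ norm at most $\sqrt q$. The product $U_h(\sigma-U)U_{h'}$ involves at most $2\max(h,h')$ lengths, with at most $\min(h,h')$ terms for each. Its norm is thus at most $2\sqrt{q/\min(h,h')}$. Jensen's inequality completes the proof of (1).

*Parameters.* For a large integer $d$, let
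$$m=d^3,\qquad T=d^4,\qquad h=\lceil\log d\rceil,\qquad B=\big(d^{10}(3d^5)^h\big)^3,$$
and suppose $(2B+1)(3d^5)^h\le n$. The left side is $2^{O(\log^2d)}$, so we can take $d=2^{\Omega(\sqrt{\log n})}$.

For $z\in\{0,1\}^+$, form the regular pattern $p_z$ by putting $B$ fresh variables on each side of each letter of $z$. The map $\mu(z)=p_z[D]$ is multiplicative. With $N=D_*^{2B}U$, estimate (1) and $\|D-D_*\|\le B^{-2}$ give $\|\mu(\sigma)-N\|\le B^{-1/3}$.

Let $|z|\le(3d^5)^h$ and $Q=\mu(z)$. Then $\|Q-N^{|z|}\|\le d^{-10}$. The measure $N^{|z|}$ is a mixture of powers $U^r$ with $\mathbb Er=O(B|z|)$, and $\|D_*^t(1-U^r)\|\le r\|D_*^t(1-U)\|$. Applying (1) with $t=2B|z|T$ gives
$$\|Q^T(1-Q)\|\le(2T+1)d^{-10}+O\Big(\frac{\log^4d}T\Big)\le\frac1{4m}.\tag{2}$$

*Recursion.* Take $c,c'$ from Lemma 2, and let $z_0=0$ and $z'_0=1$. With $g_i$ the morphism $0\mapsto z_i$, $1\mapsto z'_i$, put
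$$z_{i+1}=g_i(0^{Td}\,c\,0^{Td}),\qquad z'_{i+1}=g_i(0^{Td}\,c'\,0^{Td}).$$
The words $z_i,z'_i$ are distinct and have the same length, which is at most $(3d^5)^i$.

Let $Q=\mu(z_i)$, $E=\mu(z'_i)-Q$ and $\eta_i=\|E\|$, and assume $m\eta_i\le1$. Expand $\mu(z_{i+1})-\mu(z'_{i+1})$ in powers of $E$. The terms of degree zero cancel. Those of degree at least two have total norm at most $2m^2\eta_i^2$.

Let $\mathsf L,\mathsf R$ denote left and right multiplication by $Q$. These are commuting contractions, and the linear term is
$$(\mathsf{LR})^{Td}\sum_r(c_r-c'_r)\mathsf L^r\mathsf R^{m-1-r}E=\big((\mathsf{LR})^T(\mathsf L-\mathsf R)\big)^d\,\tilde R(\mathsf L,\mathsf R)\,E,$$
where $\tilde R$ is $R$ homogenized to degree $m-1-d$. Since $\mathsf L-\mathsf R=(1-\mathsf R)-(1-\mathsf L)$, estimate (2) gives $\|(\mathsf{LR})^T(\mathsf L-\mathsf R)\|\le1/(2m)$. Hence
$$\eta_{i+1}\le m2^{-d}\eta_i+2m^2\eta_i^2.$$
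Starting from $\eta_0\le2d^{-10}$, induction yields $4m^2\eta_i\le\max(2^{-2^i},2m2^{-d})$. Thus $\eta_h\le2^{-d}$.

Take $p=p_{z_h}$ and $p'=p_{z'_h}$. Their languages have different sets of shortest words, in both the erasing and the non-erasing case. □

## 5 Tree statistics

From now on let $K=2^{\sqrt{\log n}}$. Note that $\log n\le\mathrm{poly}(K)$, and that our target running time is $\exp(\mathrm{poly}(K))$.

We encode a finite string $u$ over $\Sigma\cup X\cup\bar X$ by a function $f_u:\mathbb R\to[-1,1]$ that vanishes outside $[0,|u|)$. On $[j-1,j)$ its value is

- $i/(4q)$, if $u_j$ is the $i$-th letter of $\Sigma$, where $1\le i\le q$;
- $e^{-i/n}$ if $u_j=x$, and $-e^{-i/n}$ if $u_j=\bar x$, where $i$ symbols precede the first occurrence of $x$ or $\bar x$ in $u$.

Like Baker's encoding of parameterized strings [2], this is invariant under renaming variables.

For a bounded function $f$ and $\operatorname{Re}s>0$, define
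$$(A_sf)(t)=s\int_0^\infty e^{-sy}f(t-y)\,dy,\qquad\mathcal L_sf=s\int_0^\infty e^{-st}f(t)\,dt.$$

**Definition 10** *A* tree statistic *is a map $\Psi(u)=\mathcal L_sE$, where $E$ is an expression built from $f_u$ by pointwise products and operators $A_{s'}$. Its* size *is the number of occurrences of $f_u$, $A$ and $\mathcal L$. It is* real *if all its parameters $s,s'$ are positive reals.*

A real tree statistic is an expectation over random placements of a rooted tree on the line. The root is placed at an exponentially distributed time of rate $s$. Each operator $A_{s'}$ places a child to the left of its parent, at an exponentially distributed distance of rate $s'$. The quantity averaged is a product of values of $f_u$ at nodes, and every leaf contributes a factor. In particular, $|\Psi|\le1$.

All integrals evaluated by our algorithms have dimension $\mathrm{poly}(K)$. Their integrands are explicit, piecewise smooth and exponentially decaying, with all parameters and numbers of pieces bounded by $\exp(\mathrm{poly}(K))$. Riemann sums therefore give precision $\exp(-\mathrm{poly}(K))$ in time $\exp(\mathrm{poly}(K))$.

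**Proposition 11** *In time $\exp(\mathrm{poly}(K))$ one can construct a list $\mathcal Q$ of real tree statistics of size $\mathrm{poly}(K)$, with parameters between $\exp(-\mathrm{poly}(K))$ and $\exp(\mathrm{poly}(K))$, such that the following holds. Every $p\in Pat_n$ can be computed in time $\exp(\mathrm{poly}(K))$ from the values $\Psi(p)$, $\Psi\in\mathcal Q$, given to a suitable precision $\exp(-\mathrm{poly}(K))$.*

The proof rests on a lemma that moves information from a scale $\Delta$ to the scale $W=K\Delta$. A *signal* is a measurable function $f:\mathbb R\to[-1,1]$. Write
$$\langle f\rangle_W=\max\{|\mathcal L_sf|:1/W\le s\le2/W\}.$$
For an integer $m\ge\max(2,\ln K)$, let $\varphi(y)=y^{m-1}e^{-y/W}/((m-1)!\,W^m)$ for $y\ge0$. This is the $m$-fold convolution of the exponential density of rate $1/W$. Put
$$F_t(\omega)=\int_0^\infty\varphi(y)e^{-\mathrm i\omega y}f(t-y)\,dy=(1+\mathrm i\omega W)^{-m}\big(A^m_{1/W+\mathrm i\omega}f\big)(t).\tag{3}$$
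A *$(\Delta,m)$-test* $P$ maps $f$ to the real part, or to the imaginary part, of $t\mapsto F_t(\omega_1)\cdots F_t(\omega_r)$. Here $1\le r\le4$ and $|\omega_i|\le1/\Delta$. The result $Pf$ is again a signal.

**Lemma 12** *There is an absolute constant $C\in\mathbb N$ with the following property. If signals $f,g$ agree on $t<0$ and $\langle f-g\rangle_\Delta\ge e^{-m}$, then $\langle Pf-Pg\rangle_W\ge e^{-Cm}$ for some $(\Delta,m)$-test $P$.*

*Proof.* Rescale time so that $\Delta=1$. Then $2\le W\le e^m$. Let $h=f-g$, define $G_t$ from $g$ as in (3), and let a hat denote the Laplace transform.

*Step 1: at some time, $F$ and $G$ differ at most frequencies.* The function $H_t(z)=\int_0^t\varphi(t-y)h(y)e^{-zy}dy$ is entire and bounded by $2$ on $\operatorname{Re}z\ge0$. Moreover,
$$\int_0^\infty e^{-t/W}H_t(z)\,dt=2^{-m}\,\hat h(z+1/W).$$
For some $z_0\in[1/2,2]$, the right side has modulus at least $(2e)^{-m}/2$. Hence $e^{-t_0/(2W)}|H_{t_0}(z_0)|\ge e^{-4m}$ for some $t_0\ge0$. This forces $t_0\le9mW$.

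The Poisson kernel of the right half-plane at $z_0$ is at least $1/8$ on $[-\mathrm i,\mathrm i]$. By subharmonicity of $\ln|H_{t_0}|$,
$$\int_{-1}^1\ln\frac2{|H_{t_0}(\mathrm i\omega)|}\,d\omega\le40m.$$
Write $F=F_{t_0}$, $G=G_{t_0}$ and $\beta=e^{-160m}$. We have $|F(\omega)-G(\omega)|=|H_{t_0}(-\mathrm i\omega)|$. So the symmetric set
$$S=\{\omega\in[-1,1]:|F(\omega)-G(\omega)|\ge\beta\}$$
omits a subset of $[-1,1]$ of measure at most $1/4$.

*Step 2: some balanced product differs.* Call a tuple of at most four frequencies *balanced* if its sum has modulus at most $1/W$. Suppose that
$$\Big|\prod_iF(\omega_i)-\prod_iG(\omega_i)\Big|\le\frac{\beta^5}{10^4\,W}\tag{4}$$
for all balanced tuples from $S$.

On $S$ we have $\max(|F|,|G|)\ge\beta/2$, so the tuples $(\omega,-\omega)$ give $|F|\ge\beta/3$. With $\tau=\beta/(100W)$, every balanced product of values of $G/F$ is then within $\tau$ of $1$. Consequently $|G/F|$ is within $\tau$ of $1$. If $\chi=(G/F)/|G/F|$, every balanced product of values of $\chi$ is within $2\tau$ of $1$. Also $\chi(-\omega)=1/\chi(\omega)$.

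For $\delta\le1$, let
$$e(\delta)=\sup\{|\chi(\omega)\chi(\omega')-1|:\omega,\omega'\in S,\ |\omega+\omega'|\le\delta\}.$$
Given such a pair, put $x=\omega+\omega'$. The measure bound on $S$ provides $u$ with $u,\,u+x/2,\,u+x\in S$. By the balanced tuple $(\omega,\omega',u,-u-x)$, the product $\chi(\omega)\chi(\omega')$ is within $2\tau$ of
$$\chi(u+x)\chi(-u-x/2)\cdot\chi(u+x/2)\chi(-u).$$
Thus $e(\delta)\le2e(\delta/2)+2\tau$. Since $e(1/W)\le2\tau$, we get $e(1)+2\tau\le8W\tau$.

Now take $\omega\in S$, and choose $u$ with $u,u+\omega\in S$. The tuple $(\omega,u,-u-\omega)$ gives $|\chi(\omega)-1|\le e(1)+2\tau$. Therefore $|F(\omega)-G(\omega)|\le9W\tau<\beta$, a contradiction.

So (4) fails. There is a test $P$ with balanced frequencies such that $y=Pf-Pg$ satisfies $|y(t_0)|\ge e^{-O(m)}$.

*Step 3: the difference survives at scale $W$.* Rescale again, now to $W=1$, so that $t_0\le9m$. The function $e^{\mathrm i\omega t}F_t(\omega)$ is $A_1^m$ applied to $e^{\mathrm i\omega t}f(t)$. Since $(A_1v)'=v-A_1v$, its $j$-th derivative is bounded by $2^j$ for $j\le m$ (almost everywhere if $j=m$). Balance and the product rule give $|y^{(m)}|\le2\cdot9^m$.

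As $y$ vanishes on $t<0$, it follows that $|\hat y(1+\mathrm i\omega)|\le2(9/|\omega|)^m$. Consider the inversion formula
$$y(t_0)=\frac1{2\pi}\int\hat y(1+\mathrm i\omega)e^{(1+\mathrm i\omega)t_0}d\omega.$$
For a large absolute constant $C_1$, the range $|\omega|>C_1$ contributes at most $|y(t_0)|/2$. Hence $|\hat y(1+\mathrm i\omega)|\ge e^{-O(m)}$ for some $|\omega|\le C_1$.

On the domain $\{\operatorname{Re}s>1/2\}\setminus[1,2]$ we have $|\hat y|\le4$. The harmonic measure of $[1,2]$, seen from the points $1+\mathrm i\omega$ with $0<|\omega|\le C_1$, is at least an absolute constant $\gamma>0$. The two-constants theorem [15] gives
$$|\hat y(1+\mathrm i\omega)|\le4^{1-\gamma}\big(\max\nolimits_{[1,2]}|\hat y|\big)^\gamma,$$
which proves the lemma. □

*Proof of Proposition 11.* Let $W_l=K^l/n$ and $m_l=(C+2)^l\lceil2\ln n\rceil$. Let $h$ be least with $W_h\ge n$. Then $h=O(\log K)$ and $m_h=\mathrm{poly}(K)$.

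Suppose the first $d$ symbols of $p$ are known. Let $T=P_{l-1}\cdots P_0$, where $P_i$ is a $(W_i,m_i)$-test. The signal $f(t)=(Tf_p)(d+t)$ is known on $t<0$, because tests look only to the left. For $s\in[1/W_l,2/W_l]$ we shall compute
$$V(T,s)=\mathcal L_sf\quad\text{within }2e^{-m_l}.$$
For $l=0$ and $s=n$, this gives the value of $f_p$ on $[d,d+1)$ within $O(n^{-2})$. The values for the possible next symbols, including the end of the pattern, are $\Omega(1/n)$ apart. So the next symbol is determined.

*From level $l+1$ to level $l$.* Write $\Delta=W_l$, $W=W_{l+1}$, $m=m_l$ and $\eta=e^{-m_{l+1}}$. We need a grid of tests and a list of signals.

Restrict the frequencies of a test $P$, and the number $s'\in[1/W,2/W]$, to grids of spacing $\eta/(10mW)$. This leaves $e^{O(m)}$ pairs $(P,s')$. Since $|\partial_\omega F_t|\le mW$, rounding a pair to the grid changes $\mathcal L_{s'}Pg$ by at most $\eta$, for every signal $g$.

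We claim that one can list $\exp(O(m^3K))$ signals, all equal to $f$ on $t<0$, one of which satisfies
$$\langle Pf-Pg\rangle_W\le\eta\quad\text{for all tests }P.\tag{5}$$
Cover $[0,(m_{l+1}+2)W]$ by consecutive intervals of length $\Delta/C'$, with $C'$ a large constant. On each interval, some $\pm1$-valued function $g$ with at most $m-1$ jumps has the same moments as $f$ of orders $0,\dots,m-2$. This classical fact follows by maximizing the next moment subject to $|g|\le1$: a supporting hyperplane of the set of moment vectors shows that a maximizer is the sign of a polynomial of degree at most $m-1$. Set $g=0$ after the last interval.

On the covered range, the $(m-1)$-fold integral of $f-g$ from $0$ is at most $2(\Delta/C')^{m-1}$ in modulus. The $(m-1)$-th derivative of the kernel in (3) has $L^1$ norm at most $(1/\Delta+2/W)^{m-1}$. So $|F_t-G_t|\le2(2/C')^{m-1}$ on this range, which contributes at most $\eta/3$ to (5). Later times contribute at most $2e^{-2}\eta<\eta/3$. Rounding the $O(m^2K)$ jumps to multiples of $e^{-O(m)}\Delta$ costs at most another $\eta/3$. Listing all such rounded step functions proves the claim.

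Now compute $V(PT,s')$ within $2\eta$ for all grid pairs, by recursion. For each listed $g$, compute the numbers $\mathcal L_{s'}Pg$ within $\eta$. Select a $g$ for which all of them agree with the recursive estimates within $4\eta$. By (5), one exists. Any selected $g$ satisfies $\langle Pf-Pg\rangle_W\le9\eta<e^{-Cm}$ for every test. By Lemma 12, $\langle f-g\rangle_\Delta<e^{-m}$. So it suffices to return $\mathcal L_sg$ within $e^{-m}$.

*The top level.* For $l=h$ we have $sd\le2$ and
$$V(T,s)=e^{sd}\Big(\mathcal L_sTf_p-s\int_0^de^{-st}(Tf_p)(t)\,dt\Big).$$
The integral is known. By (3), $\mathcal L_sTf_p$ is a linear combination of at most $2^{4^h}$ tree statistics of size $\mathrm{poly}(K)$, with coefficients of total modulus at most $1$. Their parameters have modulus in $[n^{-2},n^2]$ and argument at most $\arctan K$ in absolute value. These statistics come from fixed grids, so they do not depend on $p$ or $d$. The recursion has depth $h$ and takes time $\exp(\mathrm{poly}(K))$.

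*Making the parameters real.* Let $\Psi$ be one of these statistics, of size $k$. Form $\Psi_z$ by replacing every parameter $s$ with $|s|e^{\mathrm iz\arg s}$. Then $\Psi_1=\Psi$, and $\Psi_{\mathrm iy}$ is a real tree statistic for real $y$.

On the strip $|\operatorname{Re}z|\le b:=1+1/(8K)$, all arguments are at most $\pi/2-1/(4K)$ in absolute value. Each kernel thus has $L^1$ norm at most $8K$, and $\Psi_z(p)$ is analytic and bounded by $(8K)^k$. Put
$$G(x)=\frac1{2\pi}\int\Psi_{\mathrm iy}(p)\,e^{-y^2-1}e^{-\mathrm ixy}\,dy.$$
Shifting the contour to $\operatorname{Re}z=\pm b$ gives $|G(x)|=O((8K)^ke^{-b|x|})$. By Fourier inversion and analytic continuation, $\Psi(p)=\int G(x)e^xdx$.

We may truncate first $x$ and then $y$ at $\pm\mathrm{poly}(K)$, and discretize both integrals, with error $\exp(-\mathrm{poly}(K))$. Errors in the values $\Psi_{\mathrm iy}(p)$ are amplified by at most $\exp(\mathrm{poly}(K))$. The statistics $\Psi_{\mathrm iy}$ used here form $\mathcal Q$. □

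## 6 Partial substitutions

For a set $S$ of variables of $p$, let $\theta_S(p)$ be the random string obtained by keeping the variables in $S$ and substituting the others according to $D$. Define
$$M_j(p,\Psi)=\sum_{|S|=j}\mathbb E\,\Psi(\theta_S(p)).$$
We add the constant function $1$ to $\mathcal Q$. Then $M_1(p,1)$ is the number of variables of $p$.

**Proposition 13** *There is an integer $J=\mathrm{poly}(K)$, with $J\ge\log n$ and $|\mathcal Q|\le2^J$, such that the following holds for every $a$-good $D$. Every $p\in Pat_n$ can be computed in time $\exp(\mathrm{poly}(K))$ from the numbers $M_j(p,\Psi)$, for $0\le j\le J$ and $\Psi\in\mathcal Q$, given within $2^{-J}$. The algorithm does not depend on $D$.*

To prove this, we keep each variable independently with probability $\lambda$. If $p$ has $V$ variables, the expected value of $\Psi$ is then
$$\Phi(\lambda)=\sum_j\lambda^j(1-\lambda)^{V-j}M_j(p,\Psi),$$
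and $\Phi(1)=\Psi(p)$. For an arbitrary bounded statistic, $\Phi$ can be exponentially large in $n$ at non-real $\lambda$. For tree statistics it is much smaller, however often the variables repeat.

**Lemma 14** *Let $D$ be $a$-good, and let $\Psi$ be a real tree statistic of size $k$. Then $|\Phi(\lambda)|\le(3n+3)^k$ for all complex $\lambda$ within distance $a^{-2}$ of $[0,1]$.*

*Proof.* Let $*$ stand for keeping a variable, and give it length $1$. Then $\Phi(\lambda)$ is an integral against a product of copies of $D_\lambda=(1-\lambda)D+\lambda\delta_*$. This complex measure has norm at most $3$.

Each symbol of $p$ produces a block of the resulting string. Regard the half-line after the string as one more block. Placements with a node at negative time contribute zero. Split the remaining placements according to the block containing each node. There are at most $(n+1)^k$ such assignments. Fix one, and call a variable *touched* if a node is assigned to one of its blocks. At most $k$ variables are touched.

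Fix the values of the touched variables, and describe the nodes by their offsets within their blocks. The set of admissible offsets does not depend on the untouched variables. The position of the root, the distances along edges, and the positions of first occurrences are affine functions of the lengths $\ell_y$ of the untouched variables $y$, with non-negative coefficients. The contribution of the assignment is therefore
$$A\prod_{y\text{ untouched}}e^{-\sigma_y\ell_y},\qquad\sigma_y\ge0,$$
where $A$ and the $\sigma_y$ depend only on the assignment and the touched values. Here $A$ is the contribution when all untouched variables are erased, so $|A|\le1$.

It remains to show that $|\int e^{-\sigma\ell}dD_\lambda|\le1$ for $\sigma>0$. Let $x=1-e^{-\sigma}$. For integers $\ell\ge1$ we have $x\le1-e^{-\sigma\ell}\le\ell x$. By goodness, $\int e^{-\sigma\ell}dD=1-rx$ for some $r\in[1/a,a]$. Hence
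$$\int e^{-\sigma\ell}dD_\lambda=1-x\zeta(\lambda),\qquad\zeta(\lambda)=(1-\lambda)r+\lambda.$$
Choose $\lambda_0\in[0,1]$ within $a^{-2}$ of $\lambda$. Then $1-x\zeta(\lambda_0)\ge0$ and $|\zeta(\lambda)-\zeta(\lambda_0)|\le1/a\le\zeta(\lambda_0)$. This gives $|1-x\zeta(\lambda)|\le1$. Integrating the touched variables costs a factor of at most $3^k$. □

*Proof of Proposition 13.* We extrapolate as in Barvinok's interpolation method [3]. Let
$$\psi(z)=-\frac1{4a^2}\ln\big(1-(1-e^{-4a^2})z\big).$$
Then $\psi(0)=0$ and $\psi(1)=1$. For some $R>1$ depending only on $a$, the function $\psi$ maps the disc $|z|\le R$ into the region of Lemma 14.

The $i$-th Taylor coefficient of $\Phi\circ\psi$ therefore has modulus at most $(3n+3)^kR^{-i}$. The coefficients sum to $\Psi(p)$, so the first $\mathrm{poly}(K)$ of them give the precision required by Proposition 11.

The $i$-th coefficient is a linear combination of $M_0,\dots,M_i$. Its weights are Taylor coefficients of $\psi^j(1-\psi)^{V-j}$, and they are known once $V$ has been found by rounding $M_1(p,1)$. By Cauchy's estimate on $|z|=1/n$, they are $O(n^i)$. So a sufficiently large $J=\mathrm{poly}(K)$ works. □

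## 7 Markers

A variable replaced by a long random word can be recognized at all its occurrences. The perturbation will let the learner isolate the contribution of this event from the other ways in which the word could arise.

Let $L=8J^5$, and call the words in $\Sigma^L$ *markers*. For a tuple $v=(v_1,\dots,v_j)$ of markers and $\Psi\in\mathcal Q$, define $\Psi_v(w)$ as follows. Suppose that the $2j$ words $v_i,\bar v_i$ are distinct, that their occurrences in $w$ are pairwise disjoint, and that every $v_i$ occurs. Then replace these occurrences by $x_i,\bar x_i$ and apply $\Psi$. Otherwise put $\Psi_v(w)=0$.

We generate an example by $n$ draws, one for each of $x_1,\dots,x_n$, whether or not it occurs in $p$. To *plant* some markers is to prescribe them as the values of distinct variables, the others being drawn from $D$. For a family of markers, an *accident* is one of two events:

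- two words among the markers and their mirrors coincide;
- one of these words occurs in $\theta(p)$ other than exactly on a block of a planted variable.

Suppose there is no accident for a family containing $v_1,\dots,v_j$. If exactly these markers are planted, on a set $S$ of variables of $p$, then $\Psi_v(\theta(p))=\Psi(\theta_S(p))$. If some $v_i$ is not planted on a variable of $p$, then $\Psi_v(\theta(p))=0$.

**Lemma 15** *Let $D$ be a fixed $a$-good distribution and $p\in Pat_n$. Choose $b$ markers uniformly and independently, and plant a specified subfamily on specified variables. An accident has probability $O(b^2nL\,2^{-L/2})$.*

*Proof.* Each coincidence has probability at most $q^{-L/2}$. Now fix one marker $v$, and condition on the other markers and on the unplanted variables. Consider a window of length $L$ that is not a planted block.

Requiring the window to equal $v$, or $\bar v$, gives one equation for each position of $v$. The equation determines that letter as a constant or as a function of one letter of $v$. The window meets at most two planted blocks. Each of them yields at most one equation relating a position to itself, since the correspondence is a non-zero shift or a reflection.

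Join positions related by an equation. Each component has at most one free letter, and at most two singleton components are not fixed by a constant. So there are at most $q^{L/2+2}$ solutions. The expected number of windows is at most $n(a+L)$, and a union bound finishes the proof. □

*Proof of Theorem 5.* By Proposition 13, it suffices to estimate each $M_j=M_j(p,\Psi)$ within $2^{-J}$. Put
$$N=2^{2J^2},\qquad B=2^{J^4},$$
and recall that $n\le2^J$. The learner replaces every example longer than $N$ by $\epsilon$. It estimates $M_0$ by averaging $\Psi$ over examples.

For $1\le j\le J$, it draws examples $w_0,\dots,w_B$ and computes
$$Y=\sum_{v\in(\Sigma^L)^j}Y_v\prod_{i=1}^j(2\xi_{v_i}-1),\qquad Y_v=\Psi_v(w_0)\cdot\mathbf 1[\text{no }v_i\text{ occurs in }w_1,\dots,w_B].$$
Note that $|Y|\le N^j$. With the expectation taken over the examples, let
$$\Gamma(\xi)=\mathbb EY-\Big(\frac{\rho_L}{6Z}\Big)^jj!\,M_j,\qquad\tau=\Big(\frac{\rho_L}{12}\Big)^j2^{-J-1}\ge2^{-O(J^2)}.$$
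Suppose $|\Gamma(\xi)|\le\tau$ for all $p,j,\Psi$. By Hoeffding's inequality, averaging $2^{O(J^3)}\log(1/\delta)$ copies of each $Y$ then gives all the required estimates with probability at least $1-\delta$. This takes time $\exp(\mathrm{poly}(K))\log(1/\delta)$.

To bound $\Gamma$, fix $p,j,\Psi$ and all $\xi_u$ with $|u|\ne L$. We show that $\Gamma$, as a function of the remaining coordinates, has a small mean and a small gradient.

*The mean.* Tuples with repeated entries have $Y_v=0$ and form a fraction at most $j^2q^{-L}$ of all tuples. Fix $v$ with distinct entries, and fix all coordinates of $\xi$ outside $v$. Let $D_v,Z_v$ be the values of $D,Z$ when all $\xi_{v_i}$ are zero. Put $t_i=\rho_Lq^{-L}\xi_{v_i}/Z_v$, and let $Q=n(B+1)$ be the number of draws. Then $\mathbb EY_v$ equals
$$T(t)=\Big(1+\sum_it_i\Big)^{-Q}\int Y_v\;d\Big(D_v+\sum_it_i\delta_{v_i}\Big)^{\otimes Q}.$$
Integration by parts gives $\int_0^1(2x-1)g(x)\,dx=\int_0^1x(1-x)g'(x)\,dx$. So the mean of $T\prod_i(2\xi_{v_i}-1)$ over the $\xi_{v_i}$ is
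$$\Big(\frac{\rho_Lq^{-L}}{6Z_v}\Big)^j\times\big(\text{a weighted average of }\partial_1\cdots\partial_jT\text{ over points of }[0,q^{-L}]^j\big).$$
The factor $q^{-Lj}$ turns the sum over $v$ into an average over $v$.

We have $|T|\le4$ for complex $|t_i|\le1/(2jQ)$. By Cauchy's estimates, its derivatives of orders $j$ and $j+1$ on $[0,q^{-L}]^j$ are $O((4jQ)^{j+1})$, which is at most $2^{L/4}$. We may therefore evaluate the derivative at $0$ and replace $Z_v$ by $Z$. In the average over $v$, this costs $(\rho_L/6)^j\,O(2^{-L/8})$.

By the product rule, $\partial_1\cdots\partial_jT(0)$ is a linear combination of expectations of $Y_v$ in which some of the $v_i$ are planted on distinct draws. The coefficients have total modulus at most $(2Q+j)^j\le2^{L/4}$. The terms that plant all the $v_i$ have coefficient $1$. Since $\|D-D_v\|\le2jq^{-L}$, we may take the unplanted draws from $D$, with an error of the same order as before.

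Now $D$ does not depend on $v$, so Lemma 15 applies to the average over $v$. A term in which some $v_i$ is not planted on a variable of $p$ in $w_0$ needs an accident to be non-zero. These terms contribute $O(2^{-L/8})$ in total. There are at most $n^j$ other terms. They sum to $j!\,M_j$, except for accidents in $w_0,\dots,w_B$ and for the event that $w_0$ is too long. The latter has probability at most $n(a+L)/N$. Hence
$$|\mathbb E_\xi\Gamma|\le\Big(\frac{\rho_L}6\Big)^j\Big(\frac{n^{j+1}(a+L)}N+O(2^{-L/8})\Big)\le\frac\tau2.$$

*The gradient.* For a marker $u$ we have $\|\partial D/\partial\xi_u\|\le2q^{-L}$ and $|\partial Z/\partial\xi_u|\le q^{-L}$. The dependence through $D$ and $Z$ thus contributes at most $2^{O(J^4)}q^{-L}$ to $|\partial\Gamma/\partial\xi_u|$.

Let $\pi_u$ be the probability that $u$ occurs in an example, after long examples have been replaced. The explicit factor $2\xi_u-1$ contributes at most $2jN^j\pi_u(1-\pi_u)^B$. Since $\sum_u\pi_u\le N$,
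$$\sum_u\big(\pi_u(1-\pi_u)^B\big)^2\le N/B.$$
So $\Gamma$ has Euclidean Lipschitz constant at most $2^{O(J^3)-J^4/2}$.

A $1$-Lipschitz function of independent uniform variables in $[0,1]$ deviates from its mean by at least $x$ with probability at most $2e^{-x^2}$, in any dimension [11]. Consequently $\Pr_\xi[|\Gamma|>\tau]\le2\exp(-2^{J^3})$. A union bound over the at most $2^{O(n\log n)}J2^J$ triples $(p,j,\Psi)$ completes the proof. □

For exponentially small $\rho_L$, the errors in this estimator can exceed its mean. A different argument still shows that the distributions $p[D]$ are well separated.

*Proof of Theorem 6.* Let
$$\eta=(\rho_Lq^{-L}/8)^J\,2^{-3J}\ge\exp(-\mathrm{poly}(K)).$$
For distinct $p,p'\in Pat_n$, let $\mathcal B$ be the set of $\xi$ with $\|p[D]-p'[D]\|\le\eta$. We claim that $\Pr[\mathcal B]\le2^{-n^2}$.

The claim implies the theorem. With probability at least $1-2^{-n}$, every pair of patterns has a set of words whose two probabilities differ by more than $\eta/2$. Estimating the probabilities of all these sets within $\eta/5$ identifies the target, and takes $O(\eta^{-2}\log(|Pat_n|/\delta))$ examples.

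Suppose the claim fails. Choose $J$ groups of $b=2^{4J}$ markers each, uniformly and independently. Call this family *clean for $\xi$* if every planting of at most $J$ of its members, in $p$ or in $p'$, has accident probability at most $2^{-L/4}$. There are $2^{O(J^2)}$ such plantings. By Lemma 15 and Markov's inequality, for each $\xi$ the family is clean with probability at least $1/2$. So we can fix a family that is clean for at least half of $\mathcal B$, by measure.

By Proposition 13, every $\xi$ has a pair $(j,\Psi)$ with
$$|M_j(p,\Psi)-M_j(p',\Psi)|>2^{-J}.\tag{6}$$
On $\mathcal B$ we must have $j\ge1$. By averaging, we can fix $j$ and all coordinates of $\xi$ outside the first $j$ groups so that the following set $\mathcal B'\subseteq([0,1]^b)^j$ has measure $\sigma\ge2^{-n^2}/(2J)$. It consists of the points of $\mathcal B$ for which the family is clean and (6) holds for this $j$ and some $\Psi$.

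We now use the box argument of Erdős [7]. Choose two independent uniform points in each of the $j$ factors. By $j$ applications of the Cauchy–Schwarz inequality, all $2^j$ corners of the resulting box lie in $\mathcal B'$ with probability at least $\sigma^{2^j}>j2^{-b}$. In any one factor, the two points differ by less than $1/4$ in every coordinate with probability at most $2^{-b}$. Hence some box has all its corners in $\mathcal B'$ and a coordinate difference of at least $1/4$ in each factor.

Let $\xi^\circ$ be a corner, with distribution $D^\circ$, normalizing constant $Z^\circ$, and witness $\Psi$ for (6). Use the coordinates $t_u=\rho_Lq^{-L}(\xi_u-\xi^\circ_u)/Z^\circ$. Let $e_1,\dots,e_j$ be the edge vectors of the box. Choose $v_i$ in group $i$ to maximize $|e_i(v_i)|$, so that $|e_i(v_i)|\ge\rho_Lq^{-L}/8$. Consider
$$F(t)=\int\big(\Psi_v(\theta(p))-\Psi_v(\theta(p'))\big)\;d\Big(D^\circ+\sum_ut_u\delta_u\Big)^{\otimes n}(\theta).$$
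At each corner the measure is $D^{\otimes n}$ times a scalar of size at most $2$, so $|F|\le2\eta$. The alternating sum of $F$ over the corners therefore has modulus at most $2^{J+1}\eta$.

The same alternating sum is the average, over the box, of
$$\sum_{u_1,\dots,u_j}e_1(u_1)\cdots e_j(u_j)\,\partial_{u_1}\cdots\partial_{u_j}F,$$
where $u_i$ ranges over group $i$. Each derivative is a sum over the at most $n^j$ plantings of $u_1,\dots,u_j$. Taking the other variables from $D^\circ$ changes each summand by $O(njbq^{-L})$. By cleanness, up to an error $O(n^j2^{-L/4})$, the derivative equals $j!\,(M_j(p,\Psi)-M_j(p',\Psi))$ at $\xi^\circ$ if $(u_1,\dots,u_j)=v$, and equals zero otherwise.

By (6) and the choice of the $v_i$, the alternating sum has modulus at least
$$\prod_i|e_i(v_i)|\cdot\big(2^{-J}-O((nb)^j2^{-L/4})\big)\ge(\rho_Lq^{-L}/8)^J\,2^{-J-1}>2^{J+1}\eta.$$
This contradiction proves the claim. □

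## 8 Conclusion

Under smoothing, the worst-case cost of learning patterns from likely texts is $\exp(2^{\Theta(\sqrt{\log n})})$, both in examples and in time. This exceeds every quasipolynomial and is below $2^{n^c}$ for every $c>0$. Regular patterns already attain the bound. Erasure, unbounded repetition and mirror relations can change only the constant in the top exponent.

Our upper bounds require the learner to know the perturbation or the perturbed distribution. We do not know whether this knowledge can be dispensed with, or whether the same bound holds for every known good distribution of full support without smoothing. Proposition 3 shows that smoothing and knowledge cannot both be dropped. Relations that do not determine one substitution from another, such as equal length, also remain open.
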